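# One Credit in Place of Contingent Markets: Near-Efficient Reallocation under Capacity Shocks with Patient Agents and Elastic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a capacity shock affects agents differently, efficiency requires them to exchange capacity in one state of the world for capacity in another. A closed-credit market offers only spot trades against a fixed stock of credits. We prove that this can be enough. The setting is a large market for one resource, with finitely many heterogeneous groups, private shocks, and aggregate shocks following a finite irreducible Markov chain. Valuations are concave and eventually linear, with slopes bounded above and away from zero. Suppose there are gains from trade and demand is elastic, for which relative risk aversion at most one suffices. Then, for discount factors $1-\rho$ near one, equilibria with bounded prices exist, and all of them approach the complete-market utilities, with welfare loss $O((\rho\log(1/\rho))^{2/3})$. Under these conditions, this proves for aggregate risk a conjecture attributed to Bewley. The exponent is exact in smooth interior economies with nondegenerate risk. Without elasticity the conclusion fails: we construct bounded-price equilibria whose inefficiency does not vanish with patience.

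## I. Introduction

We study whether one artificial currency can replace a full set of markets for contingent capacity. Kim et al. [1] propose a closed-credit auction in which agents trade their scaled endowments after each capacity reduction. Agents value credits through an exogenous predicted-value-to-go function, and efficiency is assessed one block at a time. This leaves open what the scheme achieves over the whole horizon when the predictions are correct.

The natural target is the outcome of complete markets. A hub carrier may need slots most during storms, while a leisure carrier would give them up in return for slots in clear weather. Reaching that outcome seems to require a contract for each capacity state, or an auctioneer who knows the distribution of shocks and valuations. The closed-credit market has neither.

**Theoretical difficulties.** Patient agents can absorb purely individual shocks by holding a reserve of credits. Aggregate shocks also move prices. Prices redistribute credits among groups, and the distribution of credits affects all later prices. Theorem 1 shows that this feedback can destroy efficiency. With decreasing marginal valuations as in [1], there are bounded-price equilibria that remain Pareto dominated by a fixed margin as agents become patient.

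**Main result.** Theorem 2 shows that elastic demand prevents this failure. It assumes a continuum of agents, finite irreducible Markov shocks, the valuation bounds of Assumption 1, and gains from trade. For patient agents, bounded-price equilibria then exist, and each is close to the complete-market outcome. This holds after every history and for all bounded initial credit distributions. Equilibria need not be stationary. One sufficient elasticity condition is that valuations belong to the class $\mathcal J$, which [1] introduces for a different purpose. Theorem 3 gives the exact order of the loss in smooth interior economies with nondegenerate risk. Except for Theorem 1, proofs appear in the Appendix.

**Scope.** We analyze the unified market of [1] with exact clearing. Individual agents have no price impact, fractional quantities are implemented by lotteries, and unmet demand does not roll over.

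## II. Related Work

**Money and incomplete markets.** Green and Zhou [4] attribute to Bewley [2], [3] the conjecture that spot trade against fiat money is nearly efficient when traders are patient. They prove it for one good and temporary *idiosyncratic* shocks. Levine and Zame [5] obtain a similar result for trade in a real bond without aggregate risk. With aggregate risk, their positive result requires a common utility function with constant relative risk aversion, together with suitable additional assets. Their examples show that it can fail with other assets.

To our knowledge, Theorem 2 is the first such result for a fixed stock of money under both aggregate risk and heterogeneous preferences. Our assumptions on valuations differ from those of [4], [5], so it does not formally contain their theorems. It is well known that a moving price level makes nominal claims state-contingent [6], [7]. Here the appropriate movements arise in equilibrium, with no authority choosing them.

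**Dynamic allocation without money.** Elokda et al. prove existence of stationary karma equilibria [8] and relate karma equilibria to long-run Nash welfare [9]. Gorokh et al. [10] use artificial currencies to obtain approximate incentive compatibility. For finitely many strategic agents with independent, identically distributed values and regular densities, promised-utility mechanisms attain loss of order $\rho$ [11], [12]. That rate is faster than ours, but those mechanisms are built from the value distributions.

**Proof techniques.** We use supporting prices in the manner of Weitzman [13], the supermartingale property of marginal utility [14], and Gordin's martingale decomposition [15]. Lemma 1 is related to the gross-substitutes inequality of Arrow, Block, and Hurwicz [16]. Lemma 2 adapts the idea behind Tanaka's formula. The alternating demands in Theorem 1 follow Townsend [17].

## III. Model

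### A. Preliminaries

Blocks are indexed by $b=0,1,\dots$. Agents discount by $\delta\in[1/2,1)$, and $\rho=1-\delta$.

A *public history* $h$ is a node of a finitely branching tree and has positive probability. It records a state $s_b$ from a finite set, describing capacity, time of day, and common shocks to valuations. Given the history, $s_{b+1}$ is drawn from $s_b$ by a fixed irreducible transition matrix. Histories may also record payoff-irrelevant signals.

There is a unit mass of agents. Each has a private *type* $i_b$, following a finite stationary Markov chain in which every type has positive mass. We call its communicating classes *groups* and assume they are aperiodic. An agent never leaves its group. Each agent also receives private *draws* $\xi_b$, independent and uniform on $[0,1]$. The type process, the draws, and the public history are mutually independent.

We write $\mathbb E_b$ for expectation given an agent's information in block $b$. We write $\mathbb M_b$ for the population mean, identified as usual with expectation given the public history.

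An agent has scaled endowment $e_b=e(i_b,s_b)>0$ and valuation $u_b(x)=u(x;i_b,s_b,\xi_b)$ for $x\ge0$ items.

**Assumption 1 (Valuations).** The function $u$ is measurable and concave in $x$, with $u(0)=0$ and slopes in $[\underline v,\overline v]\subset(0,\infty)$. For some $N$, it is linear on $[N,\infty)$, with a slope that does not depend on the draw.

This assumption holds throughout. It covers the decreasing marginal valuations of [1], provided spare items keep a positive residual value. A quantity $x$ is then a lottery between $\lfloor x\rfloor$ and $\lceil x\rceil$ with mean $x$. When each group has one type and draws are irrelevant, the model covers finitely many price-taking traders.

### B. True Non-myopic Value

Initial balances $w_0\ge0$ are bounded and have mean one. They may be correlated with initial types, and are otherwise independent of the shocks. At price $p_b$, choosing $x_b\ge0$ gives

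$$T_b=p_b(x_b-e_b),\qquad w_{b+1}=w_b-T_b\ge0. \tag{1}$$

**Definition 1 (Equilibrium).** An *equilibrium* consists of a price $p_h>0$ for each public history and a plan $(x_b)$ adapted to the agent's information, such that:

1. the plan maximizes $\mathbb E\sum_b\delta^bu_b(x_b)$ subject to (1);
2. $\mathbb M_b[x_b-e_b]=0$ at every history.

It has *bounded prices* if $\bar p:=\sup_hp_h<\infty$.

The bound may depend arbitrarily on $\delta$. Its role is to exclude a self-fulfilling collapse of the currency. Market clearing keeps the mean balance equal to one.

Let $V_b(w)$ be an agent's optimal continuation utility from block $b$ with balance $w$. Its true value-to-go is $J_b(w)=\delta\,\mathbb E_bV_{b+1}(w)$. An agent can keep its endowment and cannot move the price, and credits are conserved. The market therefore has the individual rationality, incentive compatibility, and nontrader neutrality properties of [1], evaluated with $J_b$.

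Below, $c$ and $C$ are positive constants that may change between occurrences. They do not depend on $\delta$, the extra signals, the initial balances, the equilibrium, or the history.

**Proposition 1 (Shadow Value of Credits).** *In every equilibrium, there is an adapted process $\lambda_b>0$ such that, almost surely:*

1. *$x_b$ maximizes $u_b(x)-\lambda_bp_bx$ over $x\ge0$;*
2. *$\lambda_b\ge\delta\,\mathbb E_b\lambda_{b+1}$, with equality if $w_{b+1}>0$;*
3. *$\underline v\le\lambda_bp_b\le C$ and $\mathbb M_b[\lambda_bw_b]\le C/\rho$.*

## IV. Problem Formulation

### A. The Complete-Market Benchmark

**Definition 2 (Benchmark).** A *benchmark* consists of prices $\pi(s)>0$, a bounded allocation $x^*(i,s,\xi)$, and a constant $\alpha>0$ for each group, such that:

1. $x^*$ maximizes $u(x)/\alpha-\pi x$;
2. $x^*-e$ has population mean zero in every state;
3. the net expenditure $\zeta=\pi(x^*-e)$ has stationary mean zero in every group.

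This is a competitive equilibrium with one market per state, in which budgets balance on average across states.

A benchmark always exists. Treat each group as one consumer that shares its mean quantity optimally among its members, which a bounded threshold rule achieves. This gives a finite exchange economy with continuous, concave, strictly increasing utilities and strictly positive endowments. Such an economy has a competitive equilibrium [18], and $\alpha$ is the group's budget multiplier.

Given a benchmark, divide each group's valuations by its $\alpha$, and enlarge the slope bounds so that $\underline v\le1\le\overline v$. Behavior is unaffected. For a history $h$ at block $b_0$, define

$$\langle f\rangle_h=\rho\sum_{b\ge b_0}\delta^{b-b_0}\,\mathbb E[f_b\mid h].$$

**Definition 3 (Welfare Loss).** The *welfare loss* from $h$ is $\Lambda_h=\langle u(x^*)-u(x)\rangle_h$.

By market clearing, $\Lambda_h=\langle R\rangle_h$, where

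$$R_b=u_b(x_b^*)-u_b(x_b)-\pi_b(x_b^*-x_b)\ge0.$$

The benchmark maximizes mean utility in every block. Hence even a fully informed planner can raise mean utility by at most $\Lambda_h$ per block.

### B. An Inefficiency Result

Patience and bounded prices do not by themselves give efficiency.

**Theorem 1 (Persistent Inefficiency).** *There is a deterministic two-group economy satisfying Assumption 1 with the following property. For every $\delta$ near one, it has an equilibrium with prices in $[1/4,2]$ such that another feasible allocation gives every agent at least $1/10$ more discounted average utility.*

*Proof.* The groups have equal mass, and every agent is endowed with three items per block. The groups have their *peaks* in alternate blocks. At its peak, an agent values the first four items at $5$ each and further items at $1$. Off peak, it values every item at $2$. Group 1 peaks first and starts with balance $2$. Group 2 starts with zero.

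Divide time into phases. In each phase one group is *poor*, with $\lambda_b=2L_b$, and the other is *rich*, with $\lambda_b=L_b$. Within a phase, $L_{b+1}=L_b/\delta$. A phase begins at a peak of the poor group, which then holds all credits, with $L_b\in[1,\delta^{-2}]$. Initially, group 1 is poor and $L_0=1$. Trade is as follows.

- At the poor group's peak, $p_b=2/L_b$ and each poor agent buys one item.
- At the rich group's peak, $p_b=1/L_b$. Each poor agent sells $2\delta-L_bw_b$ items, which leaves exactly enough credits for its next purchase.

A poor agent holds at most $2(1-\delta^2)$ after its first purchase in a phase, and zero after later ones. Thus it always sells $2-O(\rho)$ items. All balances stay in $[0,2]$, and every quantity maximizes $u_b(x)-\lambda_bp_bx$.

End the phase at the first peak of the poor group with $L_b\ge2\delta$. Set $L_{b+1}=L_b/(2\delta)\in[1,\delta^{-2}]$ and exchange roles. The group holding the credits has $\lambda_b=\delta\lambda_{b+1}$, and the other has $\lambda_b>\delta\lambda_{b+1}$. Conditions 1 and 2 of Proposition 1 therefore hold. For any feasible plan $x'$, summation by parts gives

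$$\sum_{b<n}\delta^b\,[u_b(x_b')-u_b(x_b)]\le\delta^n\lambda_nw_n\longrightarrow0.$$

So this is an equilibrium, and $1\le L_b\le4$ gives the price bounds.

Measure utilities relative to the allocation that always gives four items to the peak group. At each peak of the rich group, that group gains $1+O(\rho)$ and the poor group loses $2+O(\rho)$. The discount across a phase is $1/2+O(\rho)$, so group 1 is poor for a discounted fraction $2/3+O(\rho)$ of the time. The groups' relative utilities tend to

$$\tfrac12\left(-2\cdot\tfrac23+\tfrac13\right)=-\tfrac12
\qquad\text{and}\qquad
\tfrac12\left(\tfrac23-2\cdot\tfrac13\right)=0.$$

Giving group 1 four items at its peak, and group 2 four and a quarter at its peak, yields limits $-1/4$ and $1/8$ instead. ∎

This economy has several benchmarks, and the equilibrium keeps moving between two of them. Peak demand is inelastic, so a buyer's expenditure rises with the price.

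## V. Mechanism Analysis

### A. Elasticity of Demand

Fix a benchmark. For a type and a state, let $d(\theta)\in[0,\infty]$ be the length of $\{x>0:u'_+(x)>\theta\}$. Averaging over the draw, put

$$D(\theta)=\mathbb E_\xi\,d(\theta),\qquad m^*=\mathbb E_\xi\,x^*.$$

**Assumption 2 (Elastic Demand).** For some $\gamma>0$, every type and state satisfy

$$|D(t\pi)-m^*|\ \ge\ (m^*-e+\gamma)\,|1-1/t|\qquad\text{for all }t>0. \tag{2}$$

The class $\mathcal J$ of [1] consists of the concave functions for which $xu'_+(x)$ is nondecreasing. For smooth functions, this means relative risk aversion at most one.

**Proposition 2 (Sufficient Conditions).** *Assumption 2 holds if each type and state satisfy at least one of the following:*

1. *$\theta D(\theta)$ is nonincreasing, as is the case when $u\in\mathcal J$ for every draw;*
2. *$m^*<e$;*
3. *$m^*=e$ and $D$ has a negative derivative at $\pi$.*

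Thus the substantive restriction falls on net buyers. Indivisible items are covered as well. For example, let an agent's marginal values be $N$ sorted uniform draws from $[1,2]$, with residual value $1$. Then $\theta D(\theta)=N\theta(2-\theta)$ on $[1,2]$, and condition 1 holds.

### B. Theoretical Analysis

*1) Existence and Efficiency.* We say there are *gains from trade* if the benchmark gives strictly higher stationary mean utility than keeping the endowments.

**Theorem 2 (Convergence to Complete Markets).** *Suppose Assumptions 1 and 2 hold and there are gains from trade. Put $\varepsilon=(\rho\log(1/\rho))^{1/3}$. For all sufficiently small $\rho$, an equilibrium with bounded prices exists. Every such equilibrium satisfies the following at every public history $h$:*

1. ***Efficiency.*** *$\Lambda_h\le C\varepsilon^2$.*
2. ***Distribution.*** *Each group's mean discounted average utility is within $C\varepsilon$ of its benchmark utility.*
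3. ***Prices.*** *$\langle(\lambda p/\pi-1)^2\rangle_h\le C\varepsilon^2$.*

Part 3 explains why one asset suffices. Spot prices move with the complete-market prices, so a credit is worth nearly the same to its holder whichever state comes next. The auctioneer needs no knowledge of valuations, transition probabilities, or $\delta$.

*2) Two Estimates.* Define

$$r_b=\frac{\lambda_bp_b}{\pi_b},\qquad
y_b=\log\lambda_b-\mathbb M_b\log\lambda_b,\qquad
\Gamma_b=\pi_b(r_b-1)(x_b^*-x_b),$$

with $y_{-1}=0$. By Proposition 1, $\log r_b$ and $y_b$ are uniformly bounded, and $0\le R_b\le\Gamma_b$.

**Lemma 1 (One-Block Inequality).** *Under Assumption 2, every equilibrium satisfies*

$$\mathbb M_b[\lambda_bT_b]+c\,\mathbb M_b[\Gamma_b+(\log r_b)^2]
\ \le\ \mathbb M_b[\zeta_by_b]+C\,\mathbb M_b|y_b-y_{b-1}|.$$

The spot price does not appear on the right. Since $\zeta$ averages to zero over time, the right side is small whenever $y$ moves slowly. The next lemma shows that it does. Put

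$$K_h=1+\log(\bar p/p_h),\qquad \eta_h=(\rho K_h)^{1/3}.$$

**Lemma 2 (Slow Variation).** *Every equilibrium with bounded prices satisfies*

$$\langle|y_{b+1}-y_b|\rangle_h\le C\eta_h\left(\eta_h+\langle y^2\rangle_h^{1/2}\right), \tag{3}$$

$$\langle|\log(\lambda_{b+1}/\lambda_b)|\rangle_h\le C\left(\eta_h^{3/2}+\eta_h^3\right). \tag{4}$$

*3) Exact Order of the Loss.* The exponent in Theorem 2 cannot be improved.

**Theorem 3 (Smooth Economies).** *In addition to the hypotheses of Theorem 2, suppose that:*

- *valuations do not depend on the draw;*
- *each $x^*(i,s)$ is positive, and $u$ is $C^2$ with $u''<0$ near it;*
- *the partial sums $\sum_{b<n}\zeta_b$ are not uniformly bounded.*

*Then, for small $\rho$, every equilibrium with bounded prices has $\Lambda_h=\Theta(\rho^{2/3})$ and $p_h=\Theta(\rho^{1/3})$, uniformly in $h$.*

## VI. Conclusion

Under the stated conditions, a fixed stock of credits lets patient, heterogeneous agents share recurrent capacity risk almost as well as complete markets would. Without elastic demand, bounded-price equilibria can remain inefficient at every level of patience near one. We do not know whether *some* nearly efficient equilibrium always exists in that case. Price impact and demand that rolls over between blocks also remain open.

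## Appendix

The existence proof uses *truncated economies*, with blocks $b<H$ and terminal utility $\delta^Hw_H$. There we set $V_H(w)=w$, $\lambda_H=p_H=1$, and $y_H=0$. We include $p_H$ in $\bar p$, and sums in $\langle\cdot\rangle_h$ stop at $H-1$. Proposition 1, both lemmas, and Steps 1 and 2 of Appendix E are proved for all $H\le\infty$, with constants independent of $H$.

When $h$ is fixed, we relabel its block as $0$ and omit the subscript on $\langle\cdot\rangle$. Summation by parts gives $|\langle f_{b+1}-f_b\rangle|\le2\rho\sup|f|$ for bounded $f$. For $f\ge0$, the partial sums of $\langle f_b-f_{b+1}\rangle$ are at most $\rho\,\mathbb M_0f_0$.

We also use $\varphi(t)=t-1-\log t$, which satisfies

$$\varphi(t)\ge c\min\{|\log t|,(\log t)^2\}.$$

### A. Proof of Proposition 1

The function $V_b$ is nonnegative and concave on $[-p_be_b,\infty)$. By optimality, $V_b(w_b)$ is almost surely the continuation utility of the equilibrium plan. Market clearing then gives $\mathbb M_bV_b(w_b)\le C/\rho$. Since $w_b$ is interior to the domain, $V_b$ is finite everywhere.

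The next block has finitely many possible prices and endowments, so $J_b$ is likewise finite on an open interval containing $[0,\infty)$. Its one-sided derivatives pass through $\mathbb E_b$ by monotone convergence.

Let $\lambda_0$ be the right derivative of $V_0$ at $w_0$. Suppose $\lambda_b$ is a supergradient of $V_b$ at $w_b$. For all $x,w'\ge0$,

$$u_b(x)+J_b(w')\le V_b(w_b)+\lambda_b\big(p_b(x-e_b)+w'-w_b\big),$$

with equality at $(x_b,w_{b+1})$. This proves part 1, and shows that $w_{b+1}$ maximizes $J_b(w')-\lambda_bw'$ over $w'\ge0$.

If $w_{b+1}=0$, let $\lambda_{b+1}$ be the right derivative of $V_{b+1}$ at zero. Otherwise, $\lambda_b$ is a convex combination of the one-sided derivatives of $J_b$ at $w_{b+1}$. Let $\lambda_{b+1}$ be the same combination for $V_{b+1}$. This proves part 2.

Part 1 forces $\lambda_bp_b\ge\underline v$. Concavity gives $\lambda_bw_b\le V_b(w_b)$, and hence the bound on $\mathbb M_b[\lambda_bw_b]$.

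It remains to bound $\lambda_bp_b$ above. Let

$$Z_b=\sup_\tau\mathbb E_b[\delta^{\tau-b}/p_\tau],$$

over bounded public stopping times with $b\le\tau\le H$. Part 2 gives $\lambda_b\ge\underline vZ_b$ for almost every agent. A positive mass of agents has $x_b>0$, and thus $\lambda_bp_b\le\overline v$. Therefore $Z_b\le C/p_b$. In particular,

$$\delta^k\,\mathbb E_b[1/p_{b+k}]\le C/p_b. \tag{5}$$

The process $\delta^bZ_b$ is a Snell envelope, so it is a supermartingale dominating $\delta^b/p_b$. By independence, this remains true given an agent's private information.

For any agent, let $\tau$ be the first block from $b$ on with $x_\tau>0$, or $H$ if there is none. Before $\tau$ the agent sells its whole endowment, so part 2 holds with equality. For $n>b$, we have $w_n\ge p_be_b$ on $\{\tau>n\}$. Optional stopping gives

$$\lambda_b\le\overline vZ_b+\frac{\delta^{n-b}\,\mathbb E_b[\lambda_nw_n;\ \tau>n]}{p_be_b}.$$

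If $H$ is finite, the last term vanishes at $n=H$. Otherwise it tends to zero in mean. Thus $\lambda_bp_b\le C$. ∎

### B. Proof of Proposition 2

Any maximizer $x$ of $u(x)-\theta x$ satisfies

$$d(\theta)\le x\le d(\theta')\qquad\text{for all }\theta'<\theta. \tag{6}$$

There are finitely many types and states, so it suffices to find a $\gamma$ for each.

Under condition 1, (6) gives $D(t\pi)\le m^*/t$ for $t>1$. For $t<t'<1$, it gives $tD(t\pi)\ge t'D(t'\pi)\ge t'm^*$, and so $D(t\pi)\ge m^*/t$. Thus (2) holds with $\gamma=e$.

Now let $u\in\mathcal J$ and $\theta<\theta'$. If $0<x<d(\theta')$, then

$$u'_+(x\theta'/\theta)\ge(\theta/\theta')\,u'_+(x)>\theta.$$

Hence $\theta d(\theta)\ge\theta'd(\theta')$, and averaging gives condition 1.

Under condition 2, take $\gamma=e-m^*$.

Under condition 3, (6) gives $D(\pi)=m^*$. Monotonicity and the negative derivative give $|D(t\pi)-m^*|\ge c\min\{1,|t-1|\}$. Since $D(t\pi)=\infty$ for $t\pi<\underline v$, a small $\gamma$ works. ∎

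### C. Proof of Lemma 1

Put $z_b=\mathbb M_b\log r_b$, so that $r_b=\exp(y_b+z_b)$, and define

$$r^\circ=\exp(y_{b-1}+z_b).$$

Both $r_b$ and $r^\circ$ lie in a fixed compact subinterval of $(0,\infty)$, and $|r_b-r^\circ|\le C|y_b-y_{b-1}|$.

Condition on all the agent's information except the current draw, which fixes $r^\circ$. Omit the index $b$, and put $\omega=\mathbb E_\xi|r-r^\circ|$.

The ratio $\varphi(t)/(t-1)^2$, extended by $1/2$ at $t=1$, is continuous and strictly less than $1/t$. By compactness, there is a constant $\kappa\in(0,1)$ such that $r^\dagger=1+\kappa(r^\circ-1)$ always satisfies

$$\varphi(r^\circ)\le\kappa\,(r^\dagger-1)^2/r^\dagger. \tag{7}$$

Let $\mu=(m^*-e+\gamma)^+$. We claim that

$$\pi\mu\,(r^\dagger-1)^2/r^\dagger\le\mathbb E_\xi\Gamma+C\omega. \tag{8}$$

This is trivial if $r^\circ=1$. Otherwise, let $B$ be the event $|r-r^\circ|\ge(1-\kappa)|r^\circ-1|$. Markov's inequality gives $|r^\dagger-1|\Pr(B)\le C\omega$.

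Outside $B$, the number $r^\dagger$ lies strictly between $1$ and $r$. By (6), $d^\dagger:=d(r^\dagger\pi)$ then lies between $x^*$ and $x$, so

$$\Gamma\ge\pi\,|r^\dagger-1|\,|d^\dagger-x^*|.$$

By Assumption 1, either $d^\dagger=\infty$ for every draw or $d^\dagger\le N$ for every draw. In the first case $\Pr(B)=1$, because $x$ is finite, and (8) follows from $\Gamma\ge0$. In the second case,

$$\mathbb E_\xi\Gamma\ge\pi\,|r^\dagger-1|\left(|D(r^\dagger\pi)-m^*|-C\Pr(B)\right),$$

and (2) gives (8).

Since $\zeta$ is bounded and $m^*-e\le\mu-\gamma$, inequalities (7) and (8) yield

$$
\begin{aligned}
\mathbb E_\xi[\zeta\varphi(r)]
&\le\pi(\mu-\gamma)\,\varphi(r^\circ)+C\omega\\
&\le\kappa\,\mathbb E_\xi\Gamma-\pi\gamma\,\mathbb E_\xi\varphi(r)+C\omega.
\end{aligned}
$$

Substitute this into the identity

$$\pi(r-1)(x-e)=-\Gamma+\zeta\log r+\zeta\varphi(r)$$

and take population means. The equilibrium clears, so the left side has mean $\mathbb M_b[\lambda_bT_b]$. The benchmark clears, so $\mathbb M_b[\zeta_b\log r_b]=\mathbb M_b[\zeta_by_b]$. Finally, $\varphi(r)\ge c(\log r)^2$ on the range of $r$. ∎

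### D. Proof of Lemma 2

Write $\eta=\eta_h$, $t_b=\delta\lambda_{b+1}/\lambda_b$, and $a_b=-\mathbb E_b\log t_b$. Since $\mathbb E_bt_b\le1$,

$$a_b\ge\mathbb E_b\varphi(t_b)\ge0.$$

The process $g_b=\log(\lambda_b\bar p/\underline v)$ is nonnegative, and $g_0\le CK_h$. Moreover, $a_b=g_b-\mathbb E_bg_{b+1}+\log(1/\delta)$. Summation by parts gives

$$\langle a\rangle\le C\rho K_h=C\eta^3. \tag{9}$$

Inequality (4) follows from (9), $|\log t|\le C(\varphi(t)^{1/2}+\varphi(t))$, and $\log(1/\delta)\le2\rho$.

For (3), put $\Delta_b=y_{b+1}-y_b$. Private information does not help predict the public history, so

$$\mathbb E_b\Delta_b=\mathbb M_ba_b-a_b.$$

Define $f(y)=|y|-\eta\log(1+|y|/\eta)$. Then $0\le f(y)\le|y|$, $|f'|\le1$, and $f''(y)=\eta/(\eta+|y|)^2$. With $A_b=\eta+|y_b|+|y_{b+1}|$, Taylor's theorem gives

$$f(y_{b+1})-f(y_b)\ge f'(y_b)\Delta_b+\frac{\eta\,\Delta_b^2}{2A_b^2}.$$

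Averaging and using (9),

$$\eta\,\langle\Delta^2/A^2\rangle\le C\rho+4\langle a\rangle\le C\eta^3.$$

By the Cauchy–Schwarz inequality, $\langle|\Delta|\rangle\le C\eta\,\langle A^2\rangle^{1/2}$. Since $\langle y_{b+1}^2\rangle\le2\langle y_b^2\rangle$, this proves (3). ∎

### E. Proof of Theorem 2

**Step 1: The main estimate.** Within each group, the chain $(i_b,s_b)$ is irreducible, and $\mathbb E_\xi\zeta$ has stationary mean zero. Thus $\mathbb E_\xi\zeta=\psi-P\psi$ for some function $\psi$, where $P$ is the transition operator. The bounded process $q_b=\zeta_b+P\psi(i_b,s_b)$ satisfies

$$\zeta_b=q_b-\mathbb E_bq_{b+1}. \tag{10}$$

Consequently,

$$\langle\zeta y\rangle=\langle q_by_b-q_{b+1}y_{b+1}\rangle+\langle q_{b+1}\Delta_b\rangle
\le C\rho+C\langle|\Delta|\rangle.$$

Next, Proposition 1 gives

$$\lambda_bT_b=\lambda_bw_b-\delta\,\mathbb E_b[\lambda_{b+1}w_{b+1}]. \tag{11}$$

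Telescoping, with part 3 of that proposition controlling the tail, yields

$$\langle\lambda T\rangle=\rho\,\mathbb M_0[\lambda_0w_0]-\rho\delta^H
\ge\underline v\rho/p_h-\rho,$$

where $\delta^\infty=0$.

Let $X=\langle\Gamma+(\log r)^2\rangle$. It is finite by market clearing, and $\langle y^2\rangle\le X$ because $y_b$ is the centered version of $\log r_b$. Averaging Lemma 1 and applying (3) gives

$$\rho/p_h+X\le C\rho+C\eta_h\left(\eta_h+\sqrt X\right).$$

Since $\rho\le\eta_h^2$, we obtain

$$\frac{\rho}{p_h}+\langle\Gamma+(\log r)^2\rangle_h\le C(\rho K_h)^{2/3}. \tag{12}$$

**Step 2: Uniform price bounds.** Part 3 of Proposition 1 gives $\underline v/p_h\le C/\rho$, so $p_h\ge c\rho$.

For an upper bound, choose $h$ with $p_h\ge\bar p/2$, so that $K_h\le2$. Put $n=\lceil1/\rho\rceil$ and note that $\delta^n\ge1/8$. If fewer than $n$ blocks remain, then $\lambda_0\ge\delta^n$, and hence $p_h\le C$.

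Otherwise, let $R_b^0$ be the value of $R_b$ when $x_b$ is replaced by $e_b$. It is nonnegative, and its stationary mean is positive because there are gains from trade. By irreducibility, for small $\rho$,

$$\rho\sum_{b<n}\delta^b\,\mathbb E[R_b^0\mid h]\ge c.$$

On the other hand, $R_b^0\le\Gamma_b+C|x_b-e_b|$. Clearing and the budget constraint give

$$\mathbb M_b|x_b-e_b|=2\,\mathbb M_b(x_b-e_b)^+\le2/p_b.$$

By (5) and (12), it follows that $c\le C\rho^{2/3}+C/p_h$. For small $\rho$, we conclude that

$$c\rho\le p_h\le C\qquad\text{at every history}. \tag{13}$$

**Step 3: The three guarantees.** Let $H=\infty$. By (13), $K_h\le C\log(1/\rho)$ at every history. Parts 1 and 3 follow from (12), $R\le\Gamma$, and the bounds on $r$.

For part 2, use the identity

$$u_b(x_b)-u_b(x_b^*)=\lambda_bT_b-\zeta_b-(r_b-1)\zeta_b+(\Gamma_b-R_b),$$

and average over time and over one group. By (11), the first term contributes between $0$ and $C\rho/p_h$, which is at most $C\varepsilon^2$. By (10), the second contributes $O(\rho)$. By (12), the third contributes $O(\varepsilon)$ and the fourth $O(\varepsilon^2)$.

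**Step 4: Existence.** Fix $H<\infty$, and restrict prices to $[\beta,1/\beta]$ for a small $\beta>0$. Feasible plans are then uniformly bounded, so they lie in a weakly compact convex subset of $L^2$.

The correspondence of optimal plans has nonempty convex values. Its graph is closed, for three reasons:

- budget constraints are preserved under limits of prices and weak limits of plans;
- the objective is upper semicontinuous under such limits, by concavity;
- if $x$ is feasible and $t\in(0,1)$, then $(1-t)x$ leaves uniform slack and is feasible at all nearby prices.

Let the auctioneer choose each $p_h$ to maximize $p_h$ times mean excess demand at $h$. A closed-graph correspondence with nonempty convex values, from a compact convex subset of a locally convex Hausdorff space to itself, has a fixed point [19]. Take a fixed point of the joint correspondence.

For small $\beta$, the price $1/\beta$ exceeds $\overline v\delta^{-H}$. Demand at that price is zero, so the auctioneer would choose $\beta$ instead. Thus excess demand is nonpositive everywhere, and is zero unless $p_h=\beta$. In particular, the optimal objective is bounded independently of $\beta$.

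If some $p_h$ equaled $\beta$, saving the initial balance and spending it at $h$ would yield at least $\Pr(h)\delta^H\underline v/\beta$. This is impossible for small $\beta$. Hence every market clears, and the truncated economy has an equilibrium.

These equilibria satisfy (13) uniformly in $H$. In each fixed block, their plans are therefore uniformly bounded. Along a diagonal subsequence, prices converge at every history and plans converge weakly in every block. The limit has positive bounded prices, satisfies (1), and clears every market.

To check optimality, let $x'$ be feasible at the limiting prices. Fix $t\in(0,1)$ and $n$. The plan that follows $(1-t)x'$ for $n$ blocks and then consumes nothing is feasible for all large $H$ in the subsequence. The optimal truncated objectives thus have lower limit at least

$$(1-t)\,\mathbb E\sum_{b<n}\delta^bu_b(x'_b).$$

Their upper limit is at most the utility of the limiting plan. This follows from weak upper semicontinuity, since market clearing bounds the contribution from block $k$ onward by $C\delta^k/\rho$. Letting $t\to0$ and $n\to\infty$ proves optimality. ∎

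### F. Proof of Theorem 3

Put $\nu_b=\exp(-\mathbb M_b\log\lambda_b)$. Then $p_b=\pi_b\nu_b\exp(z_b)$, so $cp_b\le\nu_b\le Cp_b\le C$.

The smoothness assumptions, concavity, and the bounds on $r$ give

$$|\log r_b|\le C|x_b-x_b^*|,\qquad
R_b\ge c\min\{|x_b-x_b^*|,|x_b-x_b^*|^2\}.$$

Also, $|T_b-\nu_b\zeta_b|\le C\bar p\,(|x_b-x_b^*|+|z_b|)$ and $|z_b|\le\mathbb M_b|\log r_b|$. For small $\rho$, both $\Lambda_h$ and $\rho K_h$ are at most one. Together with (4), these bounds imply

$$\langle|T-\nu\zeta|\rangle\le C\bar p\sqrt{\Lambda_h},\qquad
\langle|\nu_{b+1}-\nu_b|\rangle\le C\bar p\sqrt{\rho K_h}. \tag{14}$$

Let $\chi_{b+1}=q_{b+1}-\mathbb E_bq_{b+1}$ and $\sigma_b^2=\mathbb E_b\chi_{b+1}^2$. The latter depends only on $(i_b,s_b)$. It is positive at some pair $(i,s)$, since otherwise (10) would make the partial sums of $\zeta$ uniformly bounded.

Define the corrected balance $W_b=w_{b+1}-\nu_b\mathbb E_bq_{b+1}$, which is at least $-C$. By (1) and (10),

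$$W_{b+1}-W_b=-\nu_b\chi_{b+1}-(T_{b+1}-\nu_{b+1}\zeta_{b+1})-(\nu_{b+1}-\nu_b)q_{b+1}.$$

The function $\exp(-W)$ is bounded and Lipschitz on $[-C,\infty)$, and $\mathbb E_b\exp(\nu_b\chi_{b+1})\ge1+c\nu_b^2\sigma_b^2$. Averaging the increments of $\exp(-W_b)$ and using (14) gives

$$\langle\exp(-W)\,\nu^2\sigma^2\rangle\le C\rho+C\bar p\left(\sqrt{\Lambda_h}+\sqrt{\rho K_h}\right).$$

We bound the left side from below using the first $\lceil1/\rho\rceil$ blocks.

- The state $s$ occurs in at least a fixed positive fraction of them, in expectation.
- By (5), $\Pr(p_b<\beta p_h\mid h)\le C\beta$ in each of them, for any $\beta>0$.
- Since the mean balance is one, at least half the agents of type $i$ have $w_{b+1}\le C$ at every history.

Choosing a small constant $\beta$ yields

$$p_h^2\le C\rho+C\bar p\left(\sqrt{\Lambda_h}+\sqrt{\rho K_h}\right). \tag{15}$$

Apply (12) and (15) at a history with $p_h\ge\bar p/2$. They give $\bar p^2\le C\rho+C\bar p\rho^{1/3}$, so $\bar p\le C\rho^{1/3}$.

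At any history, (12) now gives

$$\bar p/p_h\le C\left(1+\log(\bar p/p_h)\right)^{2/3}.$$

Hence $K_h\le C$. Using (12) again, $p_h\ge c\rho^{1/3}$ and $\Lambda_h\le C\rho^{2/3}$.

Finally, (15) becomes $c\rho^{2/3}\le C\rho^{5/6}+C\rho^{1/3}\sqrt{\Lambda_h}$. For small $\rho$, this gives $\Lambda_h\ge c\rho^{2/3}$. ∎
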